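# Sinusoids from Five ReLU Neurons per Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Perekrestenko, Grohs, Elbrächter, and Bölcskei [1] that ReLU networks of finite width and bounded weights approximate $\cos(ax)$ on $[-D,D]$ to within $\epsilon$ at depth $O((\log(1/\epsilon))^2+\log\lceil aD\rceil)$. The proof consists of one explicit recursion and one telescoping sum. It needs no squaring, multiplication, or polynomial networks and no Taylor expansion. It also reduces the width from 21 to 5 and the depth to $2\log(1/\epsilon)+2\log\lceil aD\rceil+4$, which is of optimal order.

## 1 Introduction

The main approximation theorem of [1], Theorem 4.1 there, reads as follows. There are constants $C_1,C_2,C_3$ such that, for all $D\ge1$, $a>0$, and small $\epsilon>0$, some ReLU network of width at most 21, with weights bounded by $C_3$ and depth at most
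$$C_1(\log(1/\epsilon))^2+C_2\log\lceil aD\rceil,$$
is within $\epsilon$ of $\cos(ax)$ on $[-D,D]$. The results of [1] on windowed sinusoids, oscillatory textures, and the Weierstrass function all rest on it.

The proof in [1] has five stages. It starts from Yarotsky's squaring network [3], obtains products by polarization, builds polynomials at finite width, truncates the Taylor series of the cosine, and reaches high frequencies through Telgarsky's sawtooth [4]. The journal version [2] keeps these stages and the squared logarithm, and lowers the width to 9 and the weight bound to 1. The theorem is still used in its original form, for instance in [5].

The present paper replaces all five stages by one step. Each layer folds the argument in half and rotates a pair of coefficients to compensate. A fold calls for a sign change in the coefficient of the sine, which is a discontinuous operation. We use a continuous substitute that is wrong only near the fold, where the sine is small. Its error is quadratic in the amplitude of the coefficients, so it suffices to start with a small amplitude and double it in every layer.

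Several ingredients are known. Evaluating sinusoids by successive rotations through fixed angles is the idea of Volder's CORDIC algorithm [6], and the folding map is that of [4]. Huybrechs [7] approximates sine and cosine by folding the argument and then undoing the folds with the addition formulas. Undoing them requires the folded arguments in reverse order, whereas our recursion makes a single forward pass.

The closest technique is due to Gantumur and Bolorkhuu [8], and belongs to a line of work on realizing refinement iterates at fixed width and linear depth (see also [9, 10]). Our function $s$ below is their "cone flip", which they too combine with folding, including in a forward recursion. They keep its argument in the cone where the sign change is exact, and their weight bound is exponential in the depth. What we add is the error estimate outside that cone (Lemma 2.2), together with the amplitude doubling that exploits it.

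Lemma 2.2 and Theorem 3.1 make up the entire proof. Sections 4 and 5 are complements, treating the other function classes of [1] and lower bounds.

**Notation.** Logarithms are to base 2, $i$ is the imaginary unit, and $\operatorname{sgn}(0)=0$. Constants implied by $O(\cdot)$ are absolute.

## 2 Setup and a continuous sign change

We work with the network model of [1], which has no skip connections.

**Definition 2.1.** *Let $\rho(x)=\max(x,0)$, applied to vectors entry by entry. A ReLU network of depth $L\geq 2$ is a map*
$$W_L\circ\rho\circ W_{L-1}\circ\cdots\circ\rho\circ W_1$$
*with affine maps $W_\ell(x)=A_\ell x+b_\ell$. Its width is the largest dimension of a layer, and its weights are the entries of all $A_\ell$ and $b_\ell$. We write $\mathcal{NN}_{L,M,d,d'}$ for the networks $\mathbb R^d\to\mathbb R^{d'}$ of depth at most $L$ and width at most $M$.*

Our substitute for $\operatorname{sgn}(t)\,v$ is
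$$s(t,v):=\tfrac12\big(|v+t|-|v-t|\big)=\rho(v+t)-\rho(v-t)-t.\tag{1}$$

**Lemma 2.2.** *For all $t,v\in\mathbb R$ and $\omega>0$, we have $|s(t,v)|\le|v|$ and*
$$\big|s(t,v)\sin(\omega|t|)-v\sin(\omega t)\big|\le\omega v^2.\tag{2}$$

*Proof.* By (1), $s(t,v)=\operatorname{sgn}(t)\operatorname{sgn}(v)\min(|t|,|v|)$, which gives the first claim. If $|t|\ge|v|$, the left side of (2) vanishes. Otherwise it equals $(|v|-|t|)\,|\sin(\omega t)|\le|v|\cdot\omega|t|\le\omega v^2$. □

## 3 Approximation of sinusoids

We can now state and prove the theorem. Allowing a phase $b$ costs nothing.

**Theorem 3.1.** *Let $D\ge1$, $a>0$, $b\in\mathbb R$, and $\epsilon\in(0,1)$. There is a network $\Psi\in\mathcal{NN}_{L,5,1,1}$ with*
$$L\le 2\log(1/\epsilon)+2\log\lceil aD\rceil+4$$
*and all weights in $[-4,4]$, such that*
$$\|\cos(a\cdot-b)-\Psi\|_{L^\infty[-D,D]}\le\epsilon.$$

*Proof.* Let $n=\lceil2\log(2\lceil aD\rceil/\epsilon)\rceil$ and $\omega_k=2^{-k}aD$. For $x\in[-D,D]$, define real numbers $t_k$ and complex numbers $z_k=u_k+iv_k$, $0\le k\le n$, by
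$$
\begin{aligned}
t_0&=x/D, & t_{k+1}&=2|t_k|-1,\\
z_0&=2^{-n}e^{-ib},\qquad & z_{k+1}&=2e^{i\omega_{k+1}}\big(u_k+i\,s(t_k,v_k)\big),
\end{aligned}\tag{3}
$$
and set $\Psi(x)=u_n$. Since $|s(t,v)|\le|v|$, induction gives $|t_k|\le1$ and $|z_k|\le2^{k-n}\le1$.

*The network.* For $0\le k<n$, let hidden layer $k+1$ be
$$(h_1,\dots,h_5)=\rho\big(t_k,\ -t_k,\ v_k+t_k,\ v_k-t_k,\ u_k+1\big).$$
By (1) and $u_k\ge-1$,
$$t_{k+1}=2(h_1+h_2)-1,\qquad z_{k+1}=2e^{i\omega_{k+1}}\big(h_5-1+i(h_3-h_4-h_1+h_2)\big).$$
Thus $t_{k+1},u_{k+1},v_{k+1}$ are affine in $h_1,\dots,h_5$, with coefficients and constant terms in $[-2,2]$. The same holds for $t_0,u_0,v_0$ as functions of $x$. Hence $\Psi$ is computed by a network of width 5 and depth $n+1$ with weights in $[-4,4]$, and $n+1$ obeys the stated bound.

*The error.* Consider
$$F_k:=2^{n-k}\operatorname{Re}\big(z_ke^{i\omega_kt_k}\big)=2^{n-k}\big(u_k\cos(\omega_kt_k)-v_k\sin(\omega_kt_k)\big),$$
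so that $F_0=\cos(ax-b)$. As $\omega_{k+1}(1+t_{k+1})=\omega_k|t_k|$, the recursion (3) gives
$$F_{k+1}=2^{n-k}\big(u_k\cos(\omega_kt_k)-s(t_k,v_k)\sin(\omega_k|t_k|)\big).$$
By Lemma 2.2,
$$|F_{k+1}-F_k|\le2^{n-k}\omega_kv_k^2\le2^{n-k}\cdot2^{-k}aD\cdot4^{k-n}=2^{-n}aD.$$
Also $|F_n-u_n|\le|z_n|\,|e^{i\omega_nt_n}-1|\le\omega_n=2^{-n}aD$. Adding these $n+1$ bounds and using $n+1\le2^{1+n/2}$, we obtain
$$|\cos(ax-b)-\Psi(x)|\le(n+1)2^{-n}aD\le2^{1-n/2}aD\le\epsilon.\qquad\square$$

For $b=0$ and all $\epsilon\le1/2$, this gives [1, Theorem 4.1] with $C_1=6$, $C_2=2$, and $C_3=4$. General $b$ gives [1, Corollary 4.2], with bounds that no longer depend on $b$.

**Remark 3.2.** The weight bound 1 of [2] can be attained at width 5 and depth $3L$. Replacing $(A_\ell,b_\ell)$ by $(A_\ell/4,\,b_\ell/4^\ell)$ changes the output to $y=4^{-L}\Psi$. Append the layer $\rho(y,y,-y,-y)$, viewed as two pairs, and then $2L-1$ layers in which each neuron is replaced by the sum of its pair. The sum of the first pair minus the sum of the second is then $\Psi$.

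## 4 Polynomials, oscillatory textures, and the Weierstrass function

If the rotation in (3) is replaced by a shear, the same five neurons approximate a product. The other function classes of [1] then follow by standard arguments, which we give in Appendix A.

Following [1], let $\mathcal S_D$ be the set of $f\in C^\infty([-D,D])$ with $\|f^{(m)}\|_{L^\infty[-D,D]}\le m!$ for all $m\ge0$, and let
$$W_{p,a}(x)=\sum_{k=0}^\infty p^k\cos(a^k\pi x),\qquad p\in(0,1/2),\ a>0.$$

**Proposition 4.1.** *Let $D,a>0$ and $\epsilon\in(0,1/2]$. Each function below can be approximated on $[-D,D]$ to within $\epsilon$ by a network of the indicated size whose weights are bounded by an absolute constant.*

1. *A polynomial of degree $m\ge1$ with coefficients in $[-A,A]$, $A\ge1$: width 7 and depth $O\big(m\log(mA/\epsilon)+m^2\log\lceil D\rceil\big)$.*
2. *A function $f\in\mathcal S_D$: width 11 and depth $O\big(\lceil D\rceil(\log(\lceil D\rceil/\epsilon))^2\big)$.*
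3. *A texture $\cos(ag)h$ with $g,h\in\mathcal S_D$: width 22 and depth $O\big(\lceil D\rceil(\log(\lceil a\rceil\lceil D\rceil/\epsilon))^2\big)$.*
4. *The function $W_{p,a}$: width 9 and depth $O\big((\log(1/\epsilon))^2\log(2\lceil a\rceil)+\log(1/\epsilon)\log\lceil D\rceil\big)$.*

In the regime $\epsilon\to0$ considered in [1], items 1–3 recover the depth bounds of Proposition 3.3, Lemma 3.5, and Proposition 5.2 there. Item 4 removes the term $(\log(1/\epsilon))^3$ from [1, Proposition 5.4].

## 5 Logarithmic depth is necessary

We finally show that the depth in Theorem 3.1 has the right order, and reprove the depth–width tradeoff of [1]. The method, which compares a count of linear pieces with the curvature of the target, is standard [3, 4, 11].

**Proposition 5.1.** *Let $\Phi\in\mathcal{NN}_{L,M,1,1}$, with arbitrary weights, be within $\epsilon>0$ of $f$ on a compact interval $I$.*

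1. *If $f(x)=\cos(ax-b)$ with $a>0$, $I=[-D,D]$, and $\epsilon<1/4$, then $(M+1)^{L-1}\ge\frac14aD\,\epsilon^{-1/3}$.*
2. *If $f\in C^2(I)$ is not affine, then $(M+1)^{L-1}\ge c\,\epsilon^{-1/2}$, where $c>0$ depends only on $f$.*

*Proof.* On an interval where the inputs of a hidden layer are affine, each neuron creates at most one breakpoint. So $\Phi$ has at most $(M+1)^{L-1}$ affine pieces. If $\Phi$ is affine on $[y-h,y+h]\subseteq I$, its second difference vanishes, and therefore
$$|f(y-h)-2f(y)+f(y+h)|\le4\epsilon.\tag{4}$$

For item 1, pass to the variable $ax-b$, so that $f=\cos$ and $I$ has length $2aD$. Given a piece of length $\ell$, let $h=\min(\ell/3,\pi/2)$ and choose $[y-h,y+2h]$ inside it. By (4), both $(1-\cos h)|\cos y|$ and $(1-\cos h)|\cos(y+h)|$ are at most $2\epsilon$. The addition formula gives $\sin h\le|\cos y|+|\cos(y+h)|$. On $[0,\pi/2]$ we have $\sin h\ge2h/\pi$ and $1-\cos h\ge(2h/\pi)^2$, so
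$$(2h/\pi)^3\le(1-\cos h)\sin h\le4\epsilon<1.$$
Hence $h<\pi/2$ and $\ell=3h\le8\epsilon^{1/3}$, which proves the claim.

For item 2, choose a subinterval $I'$ of positive length on which $|f''|\ge\kappa>0$. There the left side of (4) is at least $\kappa h^2$. So every piece meets $I'$ in length at most $4\sqrt{\epsilon/\kappa}$, and $c=|I'|\sqrt\kappa/4$ works. □

By item 1 and Theorem 3.1, for $D\ge1$, $aD\ge1$, and $\epsilon<1/4$, the least depth needed at any fixed width $M\ge5$ is of order $\log(aD/\epsilon)$. Item 2 rules out fixed depth combined with width polynomial in $\log(1/\epsilon)$, which is [1, Theorem 6.6].

## A Proof of Proposition 4.1

A value $y=\rho(y)-\rho(-y)$ can be carried through a layer by two neurons. We compose networks by merging the last affine map of one with the first affine map of the next. Every block has a hidden layer, so chaining any number of blocks of bounded width and weights keeps the weights bounded. As in [1], sums are computed one term after another while the input and the running total are carried along.

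*Products.* For $x,y\in[-1,1]$, start from $(t_0,u_0,v_0)=(x,0,2^{-n}y)$ and iterate
$$t_{k+1}=2|t_k|-1,\qquad u_{k+1}=2u_k+s(t_k,v_k),\qquad v_{k+1}=s(t_k,v_k).$$
Then $|v_k|\le2^{-n}|y|$ and $|u_k|\le(2^k-1)2^{-n}|y|$. So the five neurons from Theorem 3.1 compute $\mu_n(x,y):=u_n$ at depth $n+1$.

The quantities $G_k=2^{n-k}(u_k+v_kt_k)$ satisfy
$$G_0=xy,\qquad G_{k+1}=2^{n-k}\big(u_k+s(t_k,v_k)|t_k|\big),\qquad |G_n-u_n|\le2^{-n}.$$
Dividing (2) by $\omega$ and letting $\omega\to0$ gives $|G_{k+1}-G_k|\le2^{n-k}v_k^2\le2^{-n-k}$. Hence
$$|\mu_n(x,y)-xy|\le3\cdot2^{-n},\qquad|\mu_n(x,y)|\le|y|.\tag{5}$$

*Item 1.* First let $q(y)=\sum_{j=0}^mc_jy^j$ with $\sum_j|c_j|\le1$ and $|y|\le1$. Apply Horner's rule in the form $r_m=c_m$, $r_j=c_j+\mu_n(y,r_{j+1})$. By (5), all $|r_j|\le1$ and $|r_0-q(y)|\le3m2^{-n}$. This takes width 7 and depth $O(mn)$.

The given polynomial equals $Kq(x/\lceil D\rceil)$ for such a $q$, with $K=(m+1)A\lceil D\rceil^m$. Take $n=\lceil\log(3mK/\epsilon)\rceil$, and multiply the output by $K$ using $\lceil\log K\rceil$ layers with factors at most 2.

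*Item 2.* Let $J=\lceil4D\rceil$ and $\delta=2D/J\le1/2$. Put $x_j=-D+j\delta$ and $y_j=\rho(x-x_j)-\rho(x-x_j-\delta)\in[0,\delta]$. Then
$$f(x)=f(-D)+\sum_{j=0}^{J-1}\big(f(x_j+y_j)-f(x_j)\big).$$
Each summand is within $2^{-m-1}\le\epsilon/(2J)$ of its Taylor polynomial of degree $m=\lceil\log(J/\epsilon)\rceil$. In the variable $2y_j\in[0,1]$, the absolute coefficients of that polynomial sum to at most $\sum_{k\ge1}2^{-k}=1$. Horner's rule therefore evaluates it to within $\epsilon/(2J)$ at depth $O(m^2)$.

Four more neurons carry the running total and $x-x_j$. The initial value $x+D$ is formed by $J$ additions of $D/J$, so the biases stay bounded.

*Item 3.* Approximate $g$ and $h$ in parallel to within $\epsilon/(4\lceil a\rceil)$ by item 2. Clip the results to $[-1,1]$ with $y\mapsto\rho(y+1)-\rho(y-1)-1$, and call them $\tilde g$ and $\tilde h$. Clipping does not increase the errors, since $|g|,|h|\le1$.

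Let $\Psi$ be the network of Theorem 3.1 for $\cos(a\cdot)$ on $[-1,1]$ with accuracy $\epsilon/4$. Its construction gives $|\Psi|\le1$ there. With $n=\lceil\log(12/\epsilon)\rceil$, the network $\mu_n(\Psi(\tilde g),\tilde h)$ has error at most $\epsilon$, because each of $\mu_n,\Psi,\tilde g,\tilde h$ contributes at most $\epsilon/4$.

*Item 4.* Let $N=\lceil\log(2/\epsilon)\rceil$. The terms with $k>N$ contribute at most $2^{-N}\le\epsilon/2$. For $k\le N$, Theorem 3.1 approximates $\cos(a^k\pi x)$ on $[-\lceil D\rceil,\lceil D\rceil]$ to within $\epsilon/4$ at depth $O(N+N\log\lceil a\rceil+\log\lceil D\rceil)$. Summing these networks with coefficients $p^k$ takes width 9 and adds an error of at most $\frac\epsilon4\sum_kp^k\le\epsilon/2$. □
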